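# The Limits of Inherent Noise in Differentially Private Forward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward learning estimates gradients by perturbing each example's forward pass. Feng et al. (2025) proposed reusing this randomness for differential privacy (DP). They stated a guarantee close to that of DP-SGD whenever the batch noise has full rank and is suitably scaled. We determine how much data such a "free lunch" requires, over all ways of choosing the per-example noise levels. Consider a dense layer with $h$ inputs and $m$ outputs, trained for $T$ steps on spherically distributed inputs, with external noise of relative variance $\phi$. For $(\alpha,\gamma)$-Rényi DP with $\alpha\ge2$ and $\gamma\le1/\alpha$, the necessary and sufficient number of examples is
$$\Theta\Big(\min\big\{h\sqrt{\alpha mT/\gamma},\;h^2,\;h/\phi^2\big\}\Big).$$
With negligible external noise, there is also a sharp threshold at $h^2/2$ examples. Below it, no controller keeps the privacy cost of its own noise bounded as the problem grows. Above it, a controller based on Tukey depth pays only a constant. The lower bounds allow non-Gaussian noise, and they show that the bound stated by Feng et al. does not hold in general.

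## 1. Introduction

Neural networks can reveal their training data. The standard defense, DP-SGD (Abadi et al., 2016), adds Gaussian noise to a sum of clipped gradients. The distribution of that noise is the same for every dataset.

Forward-learning algorithms produce noisy gradients on their own. The Unified Likelihood Ratio method (ULR; Jiang et al., 2023) perturbs a layer's output independently for each example. DP-ULR (Feng et al., 2025) adds a *privacy controller*, which scales the perturbations so that the gradient noise is large in every direction. For a dense layer with $h$ inputs, this becomes possible once a batch has $h$ examples.

However, an example with input $x_i$ generates noise only along $x_i$. The noise covariance is therefore $\sum_i w_ix_ix_i^\top$, which is itself a function of the private data. A better controller could try to conceal this dependence. It could give every example its own variance, randomize the variances in secret, or change the sampler. We therefore ask: *How much data does the best possible controller need before the noise of forward learning provides privacy?*

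Our contributions are the following.

- We prove a lower bound on the dataset size for every adaptive, randomized, data-dependent controller, and match it up to a constant factor (Theorems 3.3 and 3.4).
- We show that a guarantee of the form "constant impairment plus a Gaussian term" becomes attainable at $(1+o(1))h^2/2$ examples (Theorem 3.5).
- We give a lower bound that can be computed from any fixed dataset and has a sharp leading constant (Proposition 3.6).
- We deduce a counterexample to the privacy theorem for DP-ULR that satisfies its full-rank assumption (Corollary 3.7).

## 2. Background and Related Work

### 2.1 Differential Privacy

Two datasets are adjacent if one is obtained from the other by deleting an example.

**Definition 2.1** (Dwork et al., 2006; Mironov, 2017). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$. It is $(\alpha,\gamma)$-RDP if $\mathrm D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\gamma$ for all adjacent $D,D'$, where $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha$.

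RDP costs add under adaptive composition. The divergence $\mathrm D_\alpha$ is nondecreasing in $\alpha$ and, for $\alpha>1$, is at least the KL divergence.

### 2.2 Privacy from inherent randomness

Gaussian sketches of well-conditioned data are private (Blocki et al., 2012), and their exact leakage is governed by leverage scores (Wei et al., 2023). These results concern fixed row weights. They do not limit a controller that reweights the other rows to hide a deletion.

Hyland and Tople (2019) and Zhang et al. (2024) study topping up the inherent noise of SGD. Gupta et al. (2025) and Hu et al. (2026) show that zeroth-order descent and noise-free LoRA are not private, using adjacent datasets whose outputs have different supports. Our lower bounds hold on typical datasets, even when all output distributions have full support.

### 2.3 Lower bounds and convex hulls

Our attack is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Existing versions for covariance estimation (Kamath et al., 2022; Narayanan, 2023) rely on accuracy for an unknown population parameter. Here the population is known. We rely instead on the fact that the noise covariance lies in the cone generated by the sample.

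Beimel et al. (2019) and Kaplan et al. (2020) use Tukey depth to find a point in a convex hull privately, and we borrow this idea. Their bounds concern worst-case datasets and do not locate a threshold for random ones.

## 3. Methodology

Section 3.1 defines the model and Section 3.2 describes four controllers. Section 3.3 states the privacy bounds, and Section 3.4 applies them to DP-ULR.

### 3.1 Preliminaries

We train one dense layer with weights in $\mathbb R^{m\times h}$, where $h\ge2$. An example is $d_i=(x_i,y_i)$ with $\|x_i\|=1$. A *random dataset* has i.i.d. examples whose inputs are uniform on the sphere; the labels are arbitrary. We write $D_{-i}$ for $D$ without $d_i$, and set
$$M=mT,\qquad p=\frac{h(h+1)}2,\qquad \Sigma_w=\sum_iw_ix_ix_i^\top,\qquad Y_i=hx_ix_i^\top-I .$$
For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The letters $c,C$ denote positive absolute constants unless stated otherwise.

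We choose units in which the target noise covariance is $I$ and gradients have norm at most $1/\sigma_0$, where $\sigma_0\ge1$. Full-batch DP-SGD then has RDP cost $\alpha T/(2\sigma_0^2)$.

**Definition 3.1** (Forward mechanism). At each step $t\le T$, a forward mechanism releases
$$G_t=\sum_i a_t(d_i)\,x_i^\top+Z_t,\qquad Z_t=\sum_iu_{ti}\,x_i^\top+V_t .$$
The gradient map $a_t(\cdot)\in\mathbb R^m$ is determined by the earlier releases, and $\|a_t(\cdot)\|\le1/\sigma_0$.

Let $\mathcal F_t$ contain the dataset, all earlier randomness, and the controller's secret coins for step $t$. The controller chooses $\mathcal F_t$-measurable $w_{ti}\ge0$ and $\Xi_t\succeq0$. Given $\mathcal F_t$:

- the *inherent* noises $u_{ti}$ and the *external* noise $V_t$ are independent and centered;
- $\mathrm{Cov}(u_{ti})\preceq w_{ti}I_m$;
- the rows of $V_t$ are i.i.d. $\mathcal N(0,\Xi_t)$.

The mechanism is *Gaussian* if $u_{ti}\sim\mathcal N(0,w_{ti}I_m)$ given $\mathcal F_t$.

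The Gaussian case is the many-repetition idealization used by Feng et al. In general the law of $u_{ti}$ is arbitrary, so it can include Poisson sampling. When the gradients vanish, any sampler can be represented by setting some $w_{ti}$ to zero.

**Definition 3.2** (Admissibility). Let $\kappa\ge1$, $0\le\phi\le\frac12$ and $N\ge2$. Put $\tau_t=\sum_iw_{ti}+\operatorname{tr}\Xi_t$. A forward mechanism is *$(\kappa,\phi)$-admissible at $N$* if the following hold for every $t$, on random datasets of size $N$ and of size $N-1$:
$$\mathbb E\|Z_t\|_F^2\ge mh,\qquad \mathbb E\tau_t^2\le\kappa^2h^2,\qquad \mathbb E\Big(\sum_i\|u_{ti}\|^2\Big)^2\le3\kappa^2m^2h^2,\tag{1}$$
$$\mathbb E\|\Xi_t\|_F^2\le\phi^2h.\tag{2}$$

Condition (1) says that the noise has the intended total power, up to a factor $\kappa$. Its covariance may be singular. For Gaussian mechanisms, the third inequality follows from the second by Minkowski's inequality.

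Condition (2) bounds the root-mean-square eigenvalue of the external covariance. DP-SGD would have $\phi=1$. Because (2) is an average, a mechanism may fall back on external noise for rare, degenerate datasets. Privacy is always required for all datasets.

### 3.2 Privacy controllers

Each controller below is Gaussian and chooses one pair $(w,\Xi)$ for all steps. The nominal size $N$ is public, and $n=|D|$.

**Floor controller.** For $\eta\in(0,1]$, set $w_i=s:=(1+\eta)h/N$ and $\Xi=(I-\Sigma_w)_+$. This is the eigenvalue top-up considered by Zhang et al. (2024) and Feng et al.

**Ceiling controller.** Set $w_i=1/\|\sum_jx_jx_j^\top\|$ and $\Xi=I-\Sigma_w$.

**Exact controller.** Solve the linear program $\Sigma_w=I$, $w_i\ge h/(2n)$, and set $\Xi=0$. If the program is infeasible, use the ceiling controller. Feasibility is a form of frame scalability (Kutyniok et al., 2013).

**Depth controller.** This controller replaces the fixed target $I$ by a privately chosen one. For a traceless symmetric matrix $H$, define
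$$\mathrm{dep}_D(H)=\min_B\#\{j:\langle Y_j-H,B\rangle\ge0\},$$
where $B$ ranges over nonzero traceless symmetric matrices. Let $\Omega$ be the set of such $H$ with $\|H\|\le\frac12$ and $\|H\|_F\le\Lambda+1$. Here $\Lambda$ is the absolute constant of Lemma C.1.

> **Algorithm 1** (Depth controller with parameter $\epsilon_0$)
> 1. Draw $H\in\Omega$ with density proportional to $\exp(\epsilon_0\,\mathrm{dep}_D(H))$.
> 2. If $H$ is a convex combination $\sum_j\lambda_jY_j$, set $w_j=h\lambda_j$ and $\Xi=0$.
> 3. Otherwise set $w=0$ and $\Xi=I+H$.

In both branches $\Sigma_w+\Xi=I+H$.

### 3.3 Differential privacy of forward mechanisms

We begin with the lower bound. It holds for every choice of the gradient maps $a_t$, however large $\sigma_0$ is.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ such that the following holds with $c=c_0/\kappa^2$. Let $\mathcal M$ be $(\kappa,\phi)$-admissible at $N$. Suppose that either*

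1. *$\mathcal M$ is $(\epsilon,\delta)$-DP with $0<\epsilon\le1$ and $\delta\le c\epsilon/N$; or*
2. *$\mathcal M$ is $(\alpha,\gamma)$-RDP with $\alpha\ge2$ and $0<\gamma\le1/\alpha$, in which case we put $\epsilon=\sqrt{\gamma/\alpha}$.*

*Then*
$$N>c\min\Big\{\frac{h\sqrt{mT}}{\epsilon},\;h^2,\;\frac h{\phi^2}\Big\}.$$

The attack projects $x_ix_i^\top$ away from the span of the other examples' outer products. No choice of their variances affects the covariance in the remaining direction. The proof is in Appendix A.

Each term of the minimum is attained by one controller.

**Theorem 3.4.** *Let $h$ exceed an absolute constant, and let $h^{-2}\le\phi\le\frac12$. Each controller below is $(\alpha,\gamma)$-RDP on all datasets, and is $(3,\phi)$-admissible at $N$ under the stated condition.*

| Controller | Condition | $\gamma$ |
|---|---|---|
| Floor | $N\ge Ch/\eta^2$ | $\frac{\alpha}{1-\alpha s}\big(\frac{T}{2\sigma_0^2}+\frac{Ms^2}{4}\big)$, if $\alpha s<1$ |
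| Ceiling | $N\ge Ch/\phi^2$ | $\frac{\alpha T}{2\sigma_0^2}$ |
| Exact | $N\ge C_0h^2$, with $C_0$ absolute | $\frac{\alpha T}{2\sigma_0^2}$ |

*Consequently, fix $\kappa\ge3$ and let $\alpha\ge2$, $\gamma\le1/\alpha$ and $\sigma_0^2\ge2\alpha T/\gamma$. The least $N$ at which a $(\kappa,\phi)$-admissible $(\alpha,\gamma)$-RDP mechanism exists is*
$$\Theta\Big(\min\big\{h\sqrt{\alpha mT/\gamma},\;h^2,\;h/\phi^2\big\}\Big).$$

The condition on $\sigma_0$ says that full-batch DP-SGD would use at most a quarter of the budget. The proof is in Appendix B.

When external noise is negligible, the quadratic regime begins at a sharp threshold.

**Theorem 3.5.** *Fix $\eta\in(0,1)$ and $\kappa\ge3$. Let $h$ be sufficiently large in terms of $\eta$ and $\kappa$, and let $\phi=h^{-2}$.*

*(a) Suppose $N\le(1-\eta)h^2/2$. Every mechanism that is $(\kappa,\phi)$-admissible at $N$ and $(\alpha,\gamma)$-RDP with $\alpha\ge2$ has*
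$$\gamma\ge\ln\Big(1+c\eta^2\min\Big\{\frac{mTh^2}{\kappa^2N^2},\;h^3\Big\}\Big).$$

*(b) Suppose $N\ge(1+\eta)h^2/2$. Some mechanism is $(\kappa,\phi)$-admissible at $N$ and, for every $\alpha>1$, is $(\alpha,\gamma)$-RDP with*
$$\gamma=\epsilon_0(\eta)+\frac{\alpha T}{\sigma_0^2}.$$
*The constant $\epsilon_0(\eta)$ does not depend on $h,m,T,N$ or $\alpha$.*

For example, take $mT\ge h^3$. The cost that remains as $\sigma_0\to\infty$ is then at least $\ln h-O(1)$ below the threshold, and $O(1)$ above it. The proof is in Appendix C.

For Gaussian noise of bounded anisotropy, we can drop the assumption of random data. We also obtain linear growth in $mT$. Define
$$\rho(D)=\min_i\operatorname{dist}_F\big(x_ix_i^\top,\ \operatorname{span}\{x_jx_j^\top:j\ne i\}\big).$$
This quantity is positive for almost every dataset with $N\le p$, and is zero when $N>p$.

**Proposition 3.6.** *Fix any dataset $D$ of size $N$. Suppose that, on $D$ and on every $D_{-i}$, a Gaussian forward mechanism always has $\Xi_t=0$, $\operatorname{tr}\Sigma_{w_t}\ge h$ and $\Sigma_{w_t}\preceq\kappa I$. Then*
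$$\max_i\mathrm{KL}\big(\mathcal M(D)\,\|\,\mathcal M(D_{-i})\big)\ge\frac{mT}2\big(\mu-\ln(1+\mu)\big),\qquad \mu=\frac{\rho(D)\,h}{\kappa N}.$$

The proof is in Appendix A.4.

### 3.4 DP-ULR *vs.* the lower bound

Theorem 3.6 of Feng et al. states that DP-ULR has RDP cost $2Tq^2\alpha/\sigma_0^2$ plus a small rejection term. Here $q$ is the sampling rate, and batches smaller than $N_B$ are redrawn. That bound does not involve the dimensions of the layer.

**Corollary 3.7.** *Run DP-ULR, including its clipping and any finite number of repetitions, on a dense layer with public initialization and constant loss $\ell\equiv1$. Suppose $h\le N_B\le q(N-1)$ and $mh\sigma_0^2\ge N$. If the final weights alone are $(2,\gamma)$-RDP with $\gamma\le\frac12$, then*
$$N>c\min\big\{h\sqrt{m/\gamma},\;h^2\big\}.$$
*Moreover, Theorem 3.6 of Feng et al. fails on some instances that satisfy its assumptions.*

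The proof is in Appendix A.5. The gap in the original argument lies in the proof of their Theorem B.1. It treats the output law after adding an example as a translate of the original law, although the covariance changes too.

## 4. Analysis of DP bound

We report consequences of the formulas and do not run experiments.

**Leading constant.** Let $h\ll N\ll h^2$ and let the dataset be random. By fact (F2) in Appendix A, $\rho(D)\to1$ in probability. For $\kappa\to1$, Proposition 3.6 then gives a cost of at least
$$(1-o(1))\,\frac{mTh^2}{4N^2}.$$
With $\eta\to0$ slowly, the floor controller satisfies the hypotheses of the proposition with high probability. For fixed $\alpha$, its noise term is $(1+o(1))\alpha$ times this quantity. The constant $1/4$ is therefore sharp as $\alpha\downarrow1$.

**Scale of the effect.** The first layer in the MNIST experiment of Feng et al. has $h=784$ and $m=128$, with $N=60{,}000$. The threshold is $p=307{,}720$, about five times the dataset size. Training for 25 epochs with batch size 500 gives $T=3000$, so $mTh^2/(4N^2)\approx16.4$. In comparison, $2Tq^2/\sigma_0^2\approx0.0065$ at $\sigma_0=8$. MNIST is not spherical, so these figures indicate scale only.

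## 5. Conclusions

Full-rank inherent noise is available from $h$ examples, but its covariance reveals which examples are present. A forward learner can control this leakage in three ways. It can keep $mT$ below order $(\epsilon N/h)^2$, add external noise of relative variance about $\sqrt{h/N}$, or use quadratically many examples. Up to constants, no controller in our model does better. With negligible external noise, a dimension-free guarantee first becomes possible at $(1+o(1))h^2/2$ examples.

## Appendix A. Lower bounds

### A.1 Restatement of previous results

For a random dataset of size $n$, let $\bar Y=\frac1n\sum_jY_j$. Let $\Theta$ be the Gram matrix of the matrices $Y_j/h$, so that $\Theta_{jk}=\langle x_j,x_k\rangle^2-1/h$. Let $\mathbb S$ be the set of traceless symmetric matrices of unit Frobenius norm. For a random matrix $W$, write $\|W\|_{L^2}=(\mathbb E\|W\|_F^2)^{1/2}$.

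**(F1)** (Vershynin, 2018, Theorem 4.6.1.) If $n\ge h$, then $\|\bar Y\|\le C\sqrt{h/n}$ with probability at least $1-2e^{-h}$.

**(F2)** (Bandeira et al., 2023, Lemma 2.1 with $\beta=3$.) With probability at least $1-n^{-3}-2e^{-cn}$,
$$\|\Theta-I\|\le C\big(1/h+\sqrt n/h+n/h^2\big).$$

**(F3)** For $B\in\mathbb S$, the variable $\zeta=\langle Y_1,B\rangle=hx_1^\top Bx_1$ satisfies
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=\frac{2h}{h+2},\qquad\Pr[\zeta\ge2^{-5}]\ge2^{-11}.$$

To verify (F3), write $x_1=g/\|g\|$ with $g$ standard Gaussian. Then $g^\top Bg=\zeta\cdot\|g\|^2/h$, and the two factors are independent. The Gaussian quadratic form has mean $0$, variance $2$ and fourth moment at most $60$. This gives the first two identities and $\mathbb E\zeta^4\le60$. By Hölder's inequality $\mathbb E|\zeta|\ge1/8$. Hence
$$\tfrac1{16}\le\mathbb E\zeta_+\le\tfrac1{32}+\sqrt{2\Pr[\zeta\ge2^{-5}]}.$$

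### A.2 The projected score

**Lemma A.1.** *Suppose $P$ and $Q$ satisfy, in both directions, one of the two privacy conditions of Theorem 3.3. Put $\delta=0$ in the second case. Then*
$$\mathbb E_Pf-\mathbb E_Qf\le(3\epsilon+\sqrt\delta)\|f\|_{L^2(Q)}+\sqrt\delta\,\|f\|_{L^2(P)} .$$

*Proof.* In the first case, as measures,
$$|P-Q|\le(e^\epsilon-1)Q+(P-e^\epsilon Q)_++(e^{-\epsilon}Q-P)_+ .$$
The last two measures have mass at most $\delta$, and they are dominated by $P$ and $Q$ respectively. Apply Cauchy–Schwarz and $e^\epsilon-1\le2\epsilon$.

In the second case, let $\ell=dP/dQ$. For $\alpha\ge2$,
$$\ell^\alpha-1-\alpha(\ell-1)\ge\tfrac{\alpha(\alpha-1)}2(\ell-1)_+^2 .$$
Also $\mathbb E_Q\ell^\alpha\le e^{(\alpha-1)\gamma}\le1+2(\alpha-1)\gamma$. Thus $\mathbb E_Q(\ell-1)_+^2\le4\gamma/\alpha$. Exchanging $P$ and $Q$ gives
$$\mathbb E_Q(1-\ell)_+^2\le\mathbb E_P(1/\ell-1)_+^2\le4\gamma/\alpha.$$
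So $\mathbb E_Q(\ell-1)^2\le8\epsilon^2$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** *For an admissible mechanism on a random dataset of size $N$ or $N-1$,*
$$\frac1{Mh}\sum_tZ_t^\top Z_t=\sum_jv_jx_jx_j^\top+\bar\Xi+\Delta,$$
*where $v_j\ge0$, $\mathbb E[\Delta\mid D]=0$, and*
$$\mathbb E\sum_jv_j\ge\tfrac12,\qquad\Big\|\sum_jv_j\Big\|_{L^2}\le\sqrt3\kappa,\qquad\|\bar\Xi\|_{L^2}\le\frac\phi{\sqrt h},\qquad\|\Delta\|_{L^2}\le\frac{\sqrt2\kappa}{\sqrt M}.$$

*Proof.* Take $v_j=\frac1{Mh}\sum_t\|u_{tj}\|^2$ and $\bar\Xi=\frac1{Th}\sum_t\Xi_t$. The second and third bounds follow from (1), (2) and Minkowski's inequality. For the first, note that
$$mh\le\mathbb E\|Z_t\|_F^2=\sum_j\mathbb E\|u_{tj}\|^2+m\,\mathbb E\operatorname{tr}\Xi_t,\qquad \mathbb E\operatorname{tr}\Xi_t\le\phi h\le h/2.$$

Now fix $t$ and condition on $\mathcal F_t$. Put $W_j=u_{tj}x_j^\top$, $W_0=V_t$ and $w_{t0}=\operatorname{tr}\Xi_t$. Then $\mathbb EW_jW_j^\top\preceq w_{tj}I_m$ for all $j\ge0$. The contribution of step $t$ to $Mh\Delta$ is
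$$\Delta_t=\sum_{0\le j<k}(W_j^\top W_k+W_k^\top W_j)+(V_t^\top V_t-m\Xi_t).$$
By independence, the summands are centered and pairwise orthogonal in $L^2$. Their sizes satisfy
$$\mathbb E\|W_j^\top W_k\|_F^2=\operatorname{tr}\big(\mathbb E[W_jW_j^\top]\,\mathbb E[W_kW_k^\top]\big)\le mw_{tj}w_{tk},$$
$$\mathbb E\|V_t^\top V_t-m\Xi_t\|_F^2=m\big((\operatorname{tr}\Xi_t)^2+\operatorname{tr}\Xi_t^2\big)\le2mw_{t0}^2 .$$
Hence $\mathbb E[\|\Delta_t\|_F^2\mid\mathcal F_t]\le2m\tau_t^2$. The $\Delta_t$ are martingale differences, so $\mathbb E\|\Delta\|_F^2\le2\kappa^2/M$. ∎

We now define the attack. Let $D$ be a random dataset of size $N$. Within the symmetric matrices, let $\Pi_i$ project onto the orthogonal complement of $\operatorname{span}(\{I\}\cup\{x_jx_j^\top:j\ne i\})$. Define
$$A_i=\Pi_i(x_ix_i^\top),\qquad R_{ti}=G_t-\sum_{j\ne i}a_t(d_j)x_j^\top,\qquad f_i=\Big\langle A_i,\ \frac1{Mh}\sum_tR_{ti}^\top R_{ti}\Big\rangle .$$
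The score $f_i$ is a function of $D$ and the releases, and $\|A_i\|_F\le1$.

Let $P$ be the law of $(D,\mathcal M(D))$, and let $Q_i$ be the law of $(D,\mathcal M(D_{-i}))$. These laws share their first marginal, so they inherit the privacy guarantee of $\mathcal M$. Put
$$r=\frac{\sqrt2\kappa}{\sqrt M}+\frac\phi{\sqrt h}\le2\kappa .$$

**Lemma A.3.** *Let $\mathcal G$ be an event determined by $D$, with $\Pr[\mathcal G^c]\le\beta$. Suppose that on $\mathcal G$ we have $\min_i\|A_i\|_F^2\ge b$, and $\sum_i\langle A_i,B\rangle^2\le L\|B\|_F^2$ for all $B$. Then*
$$\|f_i\|_{L^2(Q_i)}\le\frac{\sqrt2\,r}h,\qquad\mathbb E_{Q_i}[1_{\mathcal G}f_i]\le\frac{\sqrt{2\beta}\,r}h,\tag{3}$$
$$\sum_i\mathbb E_P[1_{\mathcal G}f_i]\ge b\Big(\frac12-\kappa\sqrt{3\beta}\Big)-\phi\sqrt{\frac{LN}h},\tag{4}$$
$$\Big(\sum_i\mathbb E_P[1_{\mathcal G}f_i^2]\Big)^{1/2}\le\sqrt3\kappa+\frac{\sqrt N}h+\sqrt L\,r+2\sqrt{\frac{\kappa N}{Mh}}.\tag{5}$$

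*Proof.* Under $Q_i$, the residual $R_{ti}$ equals the noise $Z_t$ of the run on $D_{-i}$. The projection removes every term $v_jx_jx_j^\top$ in Lemma A.2, so
$$f_i=x_i^\top\,\Pi_i(\bar\Xi+\Delta)\,x_i.$$
The middle matrix is traceless, is independent of $x_i$, and has $L^2$ norm at most $r$. By (F3), $f_i$ has mean zero and second moment at most $2r^2/h^2$. Applying Cauchy–Schwarz to $\mathbb E[1_{\mathcal G}f_i]=-\mathbb E[1_{\mathcal G^c}f_i]$ completes (3).

Under $P$, we have $R_{ti}=Z_t+a_{ti}x_i^\top$, where $a_{ti}=a_t(d_i)$. Therefore
$$f_i=(v_i+e_i)\|A_i\|_F^2+\langle A_i,\bar\Xi+\Delta\rangle+\langle A_i,\Gamma_i\rangle,\tag{6}$$
where
$$e_i=\frac1{Mh}\sum_t\|a_{ti}\|^2\in[0,1/h],\qquad\Gamma_i=\frac2{Mh}\sum_tZ_t^\top a_{ti}x_i^\top .$$
The matrix $\Gamma_i$ is a sum of martingale differences, and $\mathbb E[Z_tZ_t^\top\mid\mathcal F_t]\preceq\tau_tI_m$. Thus $\mathbb E[\Gamma_i\mid D]=0$ and $\mathbb E\|\Gamma_i\|_F^2\le4\kappa/(Mh)$.

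Multiply (6) by $1_{\mathcal G}$, sum over $i$ and take expectations. The terms containing $\Delta$ and $\Gamma_i$ vanish. We have $\mathbb E[1_{\mathcal G}\sum_iv_i]\ge\frac12-\kappa\sqrt{3\beta}$. On $\mathcal G$, we also have $|\sum_i\langle A_i,\bar\Xi\rangle|\le\sqrt{LN}\|\bar\Xi\|_F$. This proves (4). Minkowski's inequality applied to (6) proves (5). ∎

### A.3 Proof of Theorem 3.3

Suppose that $N\le c\min\{h\sqrt M/\epsilon,\,h^2,\,h/\phi^2\}$. Then $1/h\le\sqrt c$, so $h$ is large when $c_0$ is small.

Let $\mathcal G=\{\Theta\succeq I/2\}$. Extend $D$ to a random dataset of size $\lfloor c_1h^2\rfloor\ge N$, where $c_1$ is a small absolute constant. Apply (F2) and pass to a principal submatrix. This gives $\Pr[\mathcal G^c]\le h^{-2}$.

On $\mathcal G$, the matrices $A_i/\|A_i\|_F^2$ form the basis dual to the $Y_j/h$. Their Gram matrix is therefore $\Theta^{-1}\preceq2I$. Since $\|A_i\|_F\le1$, Lemma A.3 applies with $b=\frac12$, $L=2$ and $\beta=h^{-2}$.

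Apply Lemma A.1 to each $1_{\mathcal G}f_i$ and sum over $i$. Using (3)–(5) and Cauchy–Schwarz,
$$\frac14-\frac\kappa h-\phi\sqrt{\frac{2N}h}\le\sqrt2\Big(\frac1h+3\epsilon+\sqrt\delta\Big)\frac{Nr}h+\sqrt{N\delta}\Big(6\kappa+2\sqrt{\frac{\kappa N}{Mh}}\Big).$$
The left side is at least $\frac14-3\kappa\sqrt c$. For the right side, our assumptions give
$$\frac{Nr}{h^2}\le2\kappa c,\qquad \frac{\epsilon Nr}h\le\sqrt2\kappa c+\phi\sqrt{\frac Nh}\cdot\frac{\sqrt N}h\le3\kappa c,\qquad\frac{\sqrt\delta Nr}h\le2\kappa c,$$
$$N\delta\le c,\qquad N\delta\cdot\frac N{Mh}\le c\,\frac{\epsilon N}{h\sqrt M}\le c^2 .$$
Therefore $\frac14\le C\kappa\sqrt c=C\sqrt{c_0}$, which is false for small $c_0$. ∎

### A.4 Proof of Proposition 3.6

We may assume $\rho(D)>0$. In the run on $D$, some index $i$ satisfies $\sum_t\mathbb Ew_{ti}\ge Th/N$. Choose a symmetric matrix $B$ with
$$\|B\|_F=1,\qquad x_i^\top Bx_i\ge\rho(D),\qquad x_j^\top Bx_j=0\quad(j\ne i).$$
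For $\lambda\in(0,1)$, let $f=\frac\lambda{2\kappa}\sum_t\langle B,R_{ti}^\top R_{ti}\rangle$. In the run on $D$,
$$\mathbb Ef=\frac\lambda{2\kappa}\sum_t\mathbb E\big(mw_{ti}+\|a_{ti}\|^2\big)\,x_i^\top Bx_i\ge\frac{\lambda M\mu}2 .$$

In the run on $D_{-i}$, the rows of $R_{ti}$ are i.i.d. $\mathcal N(0,\Sigma_{w_t})$ given $\mathcal F_t$. The eigenvalues $b_k$ of $\Sigma_{w_t}^{1/2}B\Sigma_{w_t}^{1/2}/\kappa$ satisfy $\sum_kb_k=0$ and $\sum_kb_k^2\le1$. The conditional log moment generating function of one row's contribution is
$$-\frac12\sum_k\ln(1-\lambda b_k)\le\frac12\sum_{l\ge2}\frac{\lambda^l}l=-\frac{\lambda+\ln(1-\lambda)}2 .$$
Iterating over the steps gives $\ln\mathbb Ee^f\le-\frac M2(\lambda+\ln(1-\lambda))$. By the Donsker–Varadhan inequality, the KL divergence is at least
$$\frac M2\big(\lambda\mu+\lambda+\ln(1-\lambda)\big).$$
Take $\lambda=\mu/(1+\mu)$. ∎

### A.5 Proof of Corollary 3.7

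Let $J$ be the clipping bound, $K$ the number of repetitions, and $\lambda_t$ the learning rates. Let the dataset have size $n\in\{N-1,N\}$.

With constant loss, example $i$ in batch $B_t$ contributes $u_{ti}x_i^\top$. Here $u_{ti}$ is an $\mathcal N(0,I_m/(K\sigma^2))$ vector clipped to norm $J$. The DP-ULR controller enforces
$$\frac1{K\sigma^2}\ge\frac{J^2\sigma_0^2}{\lambda_{\min}(\sum_{i\in B_t}x_ix_i^\top)}\ge\frac{J^2\sigma_0^2h}N\ge\frac{J^2}m .$$
Applying $\min(1,z)\ge z-z^2/4$ to $z=\chi_m^2/m$ gives $\mathbb E[\|u_{ti}\|^2\mid D,B_t]\ge J^2/4$.

Condition on the dataset and all batches. The final weights are a public affine function of $\sum_iU_ix_i^\top$, where $U_i=\sum_{t:\,i\in B_t}\lambda_tu_{ti}$. The $U_i$ are independent and rotation invariant. Put $w_i=\frac{J^2}m\sum_{t:\,i\in B_t}\lambda_t^2$. Then
$$\mathrm{Cov}(U_i)\preceq w_iI_m,\qquad\mathbb E\|U_i\|^2\ge mw_i/4,\qquad\mathbb E\|U_i\|^4\le3m^2w_i^2 .$$

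Since $N_B\le qn$, a proposed batch is accepted with probability at least $\frac12$. Thus $\mathbb E|B_t|\ge qn$ and $\mathbb E|B_t|^2\le2(q^2n^2+qn)\le4q^2n^2$. Rescale the output so that $J^2q(N-1)\sum_t\lambda_t^2=4mh$. It is then a one-step forward mechanism that is $(16,0)$-admissible at $N$. Theorem 3.3 gives the stated inequality.

For the counterexample, take
$$N=40h+1,\quad q=\tfrac1{10},\quad N_B=2h,\quad\sigma_0=8,\quad T=1,\quad\alpha=2.$$
In the notation of Feng et al., let the data pool be the random dataset $D$, and let $\bar N=40h$. Their full-rank assumption holds almost surely with $N_0=h$, and their numerical conditions are met.

For large $h$ and every $m$, their theorem gives $\gamma<10^{-3}$ for all pairs $(D,D_{-i})$. These are the only pairs used in the proof of Theorem 3.3. It would follow that $40h+1>c\min\{h\sqrt m,h^2\}$. This fails once $m$ and $h$ exceed absolute constants. ∎

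## Appendix B. Proof of Theorem 3.4

All three controllers satisfy $\Sigma_w+\Xi\succeq I$ and $0\preceq\Xi\preceq I$. They also satisfy $\tau_t\le3h$ when $n\le N$. So (1) holds, and it remains to check (2) and privacy.

**Floor controller.** We have $\Sigma_w=(1+\eta)\frac nN(I+\bar Y)$. If $N\ge Ch/\eta^2$, then (F1) gives $\Sigma_w\succeq I$ with probability at least $1-2e^{-h}$. Hence $\mathbb E\|\Xi\|_F^2\le2he^{-h}\le\phi^2h$.

The total covariance is the Frobenius projection of $\Sigma_w$ onto the convex set $\{\Sigma\succeq I\}$. Such a projection is 1-Lipschitz. So adjacent datasets have total covariances $\Sigma,\Sigma'\succeq I$ with $\|\Sigma-\Sigma'\|_F\le s$.

Write the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ as $1+e_k$, so that $\sum_ke_k^2\le s^2$. For one row, with mean difference $\nu$, the Gaussian Rényi divergence is
$$\frac\alpha2\nu^\top\big(\alpha\Sigma'+(1-\alpha)\Sigma\big)^{-1}\nu-\frac1{2(\alpha-1)}\sum_k\Big[\ln\big(1-(\alpha-1)e_k\big)+(\alpha-1)\ln(1+e_k)\Big].$$
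The matrix being inverted is at least $(1-\alpha s)I$. Apply $-\ln(1-z)\le z+\frac{z^2}{2(1-|z|)}$ to both logarithms. The linear terms cancel, leaving the bound
$$\frac\alpha{1-\alpha s}\Big(\frac{\|\nu\|^2}2+\frac{s^2}4\Big).$$
In each step, the values $\|\nu\|^2$ sum to at most $\sigma_0^{-2}$ over the $m$ rows. Composition gives the claimed cost.

**Ceiling controller.** The total covariance is $I$ on every dataset, so the releases have the law of full-batch DP-SGD. Also $\Sigma_w=(I+\bar Y)/\|I+\bar Y\|$, which gives $\|\Xi\|\le2\|\bar Y\|$. By (F1),
$$\mathbb E\|\Xi\|_F^2\le h\,(Ch/n+2e^{-h}).$$
This is at most $\phi^2h$ under the stated condition.

**Exact controller.** The total covariance is again always $I$. Feasibility follows from anticoncentration, as in Hayakawa et al. (2023).

Each halfspace $\{Y:\langle Y,B\rangle\ge2^{-5}\}$ with $B\in\mathbb S$ has probability at least $2^{-11}$, by (F3). These halfspaces have VC dimension at most $p$. By the ε-net theorem (Haussler and Welzl, 1987), $C(p+h)$ samples meet all of them with probability at least $1-e^{-h}$. On that event, $\operatorname{conv}\{Y_j\}$ contains the traceless Frobenius ball of radius $2^{-5}$ about zero.

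For large $C_0$, (F1) gives $\|\bar Y\|_F\le Ch/\sqrt n\le2^{-5}$ with probability at least $1-2e^{-h}$. On both events, $-\bar Y$ is a convex combination $\sum_j\lambda_jY_j$. The weights $w_j=\frac h2(\lambda_j+\frac1n)$ then solve the program. Thus $\Xi=0$ except with probability $3e^{-h}$, which gives (2).

**The optimal dataset size.** Necessity is Theorem 3.3. For sufficiency, the ceiling and exact controllers cost at most $\gamma/4$. If $N\ge Ch\sqrt{\alpha M/\gamma}$, the floor controller with $\eta=1$ has $\alpha s\le2\sqrt{\alpha\gamma}/C\le\frac12$. Its cost is then at most $\gamma/2+2\gamma/C^2\le\gamma$. ∎

## Appendix C. The sharp threshold

### C.1 Proof of Theorem 3.5(a)

Condition on $D_{-i}$. The range of $\Pi_i$ consists of traceless matrices and has dimension at least $p-N\ge\eta h^2/2$. Summing (F3) over an orthonormal basis of this range gives
$$\mathbb E\|A_i\|_F^2\ge\frac{2(p-N)}{h(h+2)}\ge\frac\eta2 .$$
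The function $x\mapsto\|\Pi_i(xx^\top)\|_F$ is 2-Lipschitz on the sphere. By Lévy's concentration inequality, $\|A_i\|_F^2\ge\eta/8$ except with probability $Ce^{-c\eta h}$.

A union bound lets us apply Lemma A.3 with $b=\eta/8$, $\beta=h^{-8}$ and the trivial value $L=N$. Since $\phi N/\sqrt h\le h^{-1/2}$, inequalities (3) and (4) give, for large $h$,
$$\sum_i\big(\mathbb E_P-\mathbb E_{Q_i}\big)[1_{\mathcal G}f_i]\ge\eta/20 .$$

RDP of order at least 2 gives $\chi^2(P\|Q_i)\le e^\gamma-1$. By Cauchy–Schwarz and (3), the left side is at most $\sqrt{2(e^\gamma-1)}\,Nr/h$. Hence
$$e^\gamma-1\ge\frac{\eta^2h^2}{800N^2r^2}.$$
The claim follows from $r^2\le4\kappa^2/M+2h^{-5}$ and $N\le h^2$. ∎

### C.2 A ball of deep points

The next lemma shows that slightly more than $p$ examples surround their mean robustly. Its proof adapts the split into nearly sparse and spread vectors used by Litvak et al. (2005). Here we split according to the eigenvalues of a matrix.

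**Lemma C.1.** *There is an absolute constant $\Lambda\ge1$ with the following property. For each $\eta\in(0,1)$ there is $\theta\in(0,\frac14]$ such that, for large $h$ and $(1+\eta)p\le n\le C_0h^2$, with probability at least $1-h^{-5}$ every $B\in\mathbb S$ satisfies*
$$\frac1n\sum_j\langle Y_j,B\rangle^2\le\Lambda^2,\qquad\#\{j:\langle Y_j-\bar Y,B\rangle\ge\theta\}\ge\theta n .$$

*Proof.* The left side of the first inequality is at most $h^2\|\Theta\|/n\le2\|\Theta\|$. By (F2), that inequality holds for an absolute $\Lambda$, except with probability $O(h^{-6})$. On this event, the function
$$F(B,z)=\frac1n\sum_j|\langle Y_j,B\rangle-z|$$
is $\Lambda$-Lipschitz in $B$ and 1-Lipschitz in $z$. We show that it is bounded below on $\mathbb S\times[-\Lambda,\Lambda]$.

Let $k=\lceil\sqrt h\rceil$ and $\rho_0=2^{-22}/\Lambda$. Order the eigenvalues $b_l$ of $B$ by decreasing absolute value. Call $B$ *nearly low-rank* if $\sum_{l>k}b_l^2\le\rho_0^2$, and *spread* otherwise.

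**Nearly low-rank matrices.** Fix $(B,z)$. Applying (F3) to $B$ or $-B$ gives
$$\Pr\big[|\langle Y_1,B\rangle-z|\ge2^{-5}\big]\ge2^{-11}.$$
By Chernoff's bound, $F(B,z)\ge2^{-17}$ except with probability $\exp(-2^{-14}n)$.

The matrices of rank at most $k$ and unit Frobenius norm have a $\rho_0$-net of size $(9/\rho_0)^{(2h+1)k}$ (Candès and Plan, 2011, Lemma 3.1). Every nearly low-rank $B$ is within $2\rho_0$ of such a matrix. The nearly low-rank class therefore contains a $6\rho_0$-net of size $e^{O(h^{3/2})}$.

Combine this net with a $2^{-19}$-net for $z$. Since $n\ge h^2/2$, a union bound and the Lipschitz property give $F\ge2^{-18}$ on this class, except with probability $e^{-cn}$.

**Spread matrices.** Fix $(B,z)$ with $B$ spread, and fix $t\in(0,\rho_0/2)$. In the notation of (F3), $\mathbb E(g^\top Bg-\zeta)^2\le4/h$.

Diagonalize $B$ and condition on $g_1,\dots,g_k$. The remaining sum $\sum_{l>k}b_lg_l^2$ has variance at least $2\rho_0^2$, and its coefficients satisfy $|b_l|\le k^{-1/2}$. The Berry–Esseen theorem and Chebyshev's inequality give
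$$\Pr[|\zeta-z|\le t]\le\frac{2t}{\sqrt\pi\rho_0}+\frac C{\rho_0\sqrt k}+\frac4{ht^2}\le\frac{2t}{\rho_0},$$
once $h$ is large in terms of $t$.

Put $\nu=\eta/4$. If $F(B,z)<\nu t$, then at least $(1-\nu)n$ indices satisfy $|\langle Y_j,B\rangle-z|\le t$. This has probability at most $2^n(2t/\rho_0)^{(1-\nu)n}$.

Take a $\frac{\nu t}{4\Lambda}$-net inside the spread class and a $\frac{\nu t}4$-net for $z$. The traceless symmetric matrices have dimension $p-1$, so there are at most $(C\Lambda/(\nu t))^p$ pairs. We have $p\le n/(1+\eta)$ and $1-\nu-\frac1{1+\eta}\ge\frac\eta4$. The union bound is therefore at most $(C_\eta t^{\eta/4})^n$, where $C_\eta$ depends only on $\eta$.

Choose $t=t(\eta)$ so that this is at most $e^{-n}$. Outside this failure event, the Lipschitz property gives $F\ge\nu t/2$ on the spread class.

**Counting the positive terms.** We now have $F\ge c_\eta:=\min\{2^{-18},\nu t/2\}$ throughout. For $B\in\mathbb S$, take $z=\langle\bar Y,B\rangle$, which lies in $[-\Lambda,\Lambda]$.

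The numbers $\langle Y_j-\bar Y,B\rangle$ have mean zero, mean absolute value at least $c_\eta$, and mean square at most $\Lambda^2$. Their positive parts thus have mean at least $c_\eta/2$. Let $\omega$ be the fraction of them that are at least $c_\eta/4$. By Cauchy–Schwarz,
$$c_\eta/2\le c_\eta/4+\Lambda\sqrt\omega .$$
The lemma follows with $\theta=(c_\eta/(4\Lambda))^2$. ∎

### C.3 Proof of Theorem 3.5(b)

If $N\ge C_0h^2$, use the exact controller. Otherwise, both sizes $n\in\{N-1,N\}$ satisfy the hypothesis of Lemma C.1 with $\eta/2$ in place of $\eta$. Take the resulting $\theta$, and run Algorithm 1 with
$$\epsilon_0=\frac1\theta\Big(1+\ln\frac{\Lambda+1}\theta\Big).$$

**Privacy.** Adding an example raises every depth by 0 or 1. Both the unnormalized density and its integral are therefore multiplied by a factor in $[1,e^{\epsilon_0}]$. Hence $H$ is $(\epsilon_0,0)$-DP on all datasets, as in McSherry and Talwar (2007).

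Given $H$, every step is a Gaussian mechanism with row covariance $I+H\succeq I/2$, whichever branch was taken. Each step costs at most $\alpha/\sigma_0^2$. Composition gives the stated $\gamma$.

**Admissibility.** The total covariance has trace $h$, so (1) holds. Suppose that the conclusion of Lemma C.1 holds and that $\|\bar Y\|\le\frac14$. By the lemma and (F1), this fails with probability at most $h^{-5}+2e^{-h}$.

The first inequality of the lemma gives $\|\bar Y\|_F\le\Lambda$. So the traceless Frobenius ball of radius $\theta$ about $\bar Y$ lies in $\Omega$. By the second inequality, every point of this ball has depth at least $\theta n$. Every point outside $\operatorname{conv}\{Y_j\}$ has depth zero. Comparing volumes,
$$\Pr\big[H\notin\operatorname{conv}\{Y_j\}\mid D\big]\le\Big(\frac{\Lambda+1}\theta\Big)^{p-1}e^{-\epsilon_0\theta n}\le e^{-n}.$$
In the fallback branch, $\|\Xi\|_F^2\le9h/4$. Therefore, for large $h$,
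$$\mathbb E\|\Xi\|_F^2\le\frac{9h}4\big(h^{-5}+2e^{-h}+e^{-n}\big)\le h^{-3}=\phi^2h .\qquad∎$$

## Appendix D. Limitations and Future Work

Our model covers one dense layer with fixed inputs and conditionally independent noise across examples. Perturbing the weights directly, or correlating the noise of different examples, lies outside it. Apart from Corollary 3.7, the lower bounds assume that all updates are released, as composition-based accounting does.

The matching bounds use spherical inputs. For other data we prove only Proposition 3.6. Our controllers use the Gaussian idealization, so an implementation with finitely many forward passes would need its own analysis. We have not optimized $\epsilon_0(\eta)$, and we do not give an efficient sampler for Algorithm 1. Natural next steps are to reach the threshold in polynomial time and to locate it for convolutional layers.
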